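# Data-independent lift-and-project needs pseudo-polynomial size to reach the integer hull, already in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lift-and-project relaxation of an integer program over $\{0,\dots,b\}^n$ multiplies the constraints by nonnegative functions from a linear space, linearizes, and projects. We study how large this space must be when it is chosen before the constraints and the objective are known. The lower bounds cover the usual linear and semidefinite hierarchies, applied to any linear reformulation into binary variables.

For $n=2$, every space of dimension $N$ closes at most a fraction $40N^{5/4}b^{-1/8}$ of the integrality gap on some problem that is solved by rounding a single half-integral right-hand side. Hence no such relaxation of size polynomial in $\log b$ gives the integer hull of every polygon.

For fixed $n\ge2$ and coefficients bounded by a sufficiently large polynomial in $b$, we then determine, within a factor $O(\log b)$, the least dimension that gives every integer hull. It is $b^{n(n-1)/(n+1)}$ for arbitrary multipliers and $b^n$ for spaces spanned by 0-1 functions, and we find the trade-off between these cases. The upper bounds count multipliers, not the inequalities linking the lifted variables. Finally, Roy's reformulation has at most twice as many binary variables as any reformulation for which two rounds of lift-and-project solve all planar problems.

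*Key words:* Binary reformulation, Lift-and-project, Integer hull, Fixed dimension, Lower bounds.

## 1. Introduction

The problems studied here are the integer linear programs

$$\min\ h(x)\qquad\text{s.t.}\quad s_i(x)\ge0\ \ (i\in I),\qquad x\in G=\{0,\dots,b\}^n,\tag{1}$$

where $b\ge1$, $I$ is finite, and $h$ and the $s_i$ are affine. We write $P=\{x\in[0,b]^n : s_i(x)\ge0,\ i\in I\}$ for the continuous relaxation and $P'=\operatorname{conv}(P\cap G)$ for the integer hull. The symbol $\log$ denotes the logarithm in base 2.

When $n$ is fixed, problem (1) is solvable in polynomial time [24]. The hull $P'$ has polynomially many vertices [13], and it can be derived with polynomially many split cuts [9]. All these results use directions computed from the data.

Lift-and-project hierarchies [6, 22, 25, 30] instead fix in advance the functions by which the constraints are multiplied. To apply them to (1), one usually rewrites $x$ in binary variables. Owen and Mehrotra [28] showed that the compact reformulation, with about $\log b$ bits per variable, can behave poorly. Roy [29] proposed the strong non-compact reformulation
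$$x_i=z_i^1+\dots+z_i^b,\qquad 1\ge z_i^1\ge\dots\ge z_i^b\ge0 .$$
Bonami and Margot [11] proved that two rounds of lift-and-project on it give $P'$ when $n=2$. Dash, Günlük and Hildebrand [15] proved that, for split cuts, it is strongest among the reformulations treating each variable separately.

Its drawback, noted in [29], is that its size is exponential in the number of digits of $b$. The strength of smaller reformulations is raised in [15] and studied in [4]. The underlying question is whether some reformulation, combined with some hierarchy, can reach $P'$ in fixed dimension with size polynomial in $\log b$.

We show that the answer is negative, and we determine the number of multipliers that is needed. Our model allows any linear space $V$ of functions on $G$ as multipliers, and performs the linearization without loss. The space may depend on $n$, on $b$ and on a bound $\Delta$ on the coefficients, but on no other data. There are two main results.

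* **Rounding is already expensive (Theorem 3).** Let $n=2$. To derive $x_2-mx_1\ge k$ from $x_2-mx_1\ge k-\frac12$ for all integers $m,k$, one needs $\dim V\ge b^{1/10}/20$. A space of dimension $b^{o(1)}$ closes a vanishing fraction of the gap on one of these problems.
* **The cost of exactness (Theorem 7).** Let $n\ge2$ be fixed, and let $\Delta$ be at least an explicit polynomial in $b$. Among spaces spanned by integer-valued functions bounded by $2^L$, the least dimension that gives $P'$ for all problems is, within a factor $O(\log b)$,
$$\max\Big\{\,b^{\frac{n(n-1)}{n+1}},\ \ b^n\,\frac{\log\Delta}{L+\log\Delta}\Big\}.$$

Products of binary variables have $L=0$, so they save at most a constant factor over listing the points of $G$. Other multipliers do save a power of $b$. In the plane, about $b^{2/3}$ of them are necessary and sufficient.

Earlier lower bounds for particular hierarchies [17, 21], or for arbitrary linear and semidefinite relaxations [12, 20, 23], let the number of variables grow. Extension complexity bounds for individual hulls cannot give our results, since every hull considered here has a small description. We know of no earlier lower bound for arbitrary multipliers in fixed dimension.

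Several ingredients have antecedents. Reading lifted variables as probabilities is standard, see [10]. Lemma 4 is a Fourier estimate of the kind used for the discrepancy of half-planes [1, 19]. The trace bound on rank is classical [2]. Barely violated constraints were used against the Lasserre hierarchy in [21], and Lemma 9 uses the determinant exchange familiar from [5]. Convex layers of the grid are studied in [18]. The covering problem in Lemma 10 is related to the order dimension of convex geometries, whose link with convex position appears in [8, 26].

Section 2 defines the model and relates it to the classical hierarchies. Section 3 treats rounding in the plane. Sections 4 and 5 prove the lower and upper bounds of Theorem 7. Section 6 draws the consequences for binary reformulations, and Section 7 lists what remains open.

## 2. Basis of the model

We attach to each space of multipliers a relaxation in which the lifted variables are true moments of a distribution on $G$.

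**Definition 1.** (Relaxation given by a multiplier space). A *multiplier space* is a linear space $V$ of real functions on $G$ that contains the constants. Let $V_+$ be the cone of its members that are nonnegative on $G$. A probability distribution $\mu$ on $G$ is *$V$-feasible* if
$$\mathbb E_\mu[g\,s_i]\ge0\qquad\text{for all } i\in I,\ g\in V_+ .$$
We set $P(V)=\{\mathbb E_\mu[x]:\mu\text{ is }V\text{-feasible}\}$.

Every distribution on $P\cap G$ is $V$-feasible, and $g=1$ is allowed. Thus $P'\subseteq P(V)\subseteq P$.

**Example 1.** If $V$ consists of the constants, then $P(V)=P$. If $V$ is spanned by the indicators of a partition $G_1,\dots,G_r$ of $G$, then $P(V)$ is the disjunctive hull $\operatorname{conv}\bigcup_j(P\cap\operatorname{conv}G_j)$. In particular, the space of all functions, of dimension $|G|=(b+1)^n$, gives $P'$.

Consider any relaxation that linearizes products $g\,s_i\ge0$ with $g\in V_+$, and adds convex constraints satisfied by the lifts of all points of $G$. The moments of a $V$-feasible distribution satisfy it, so its projection contains $P(V)$. A linear scheme with $r$ multipliers corresponds to $\dim V\le r+1$. A semidefinite scheme whose localizing matrices are indexed by $r$ functions corresponds to $\dim V\le r^2+1$. Lower bounds on $\dim V$ therefore give lower bounds on size.

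**Definition 2.** (Reformulation into binary variables). A reformulation is given by a matrix $T$ and a polytope $Z\subseteq[0,1]^q$ such that each $x\in G$ equals $Tz(x)$ for some $z(x)\in Z\cap\{0,1\}^q$. We fix one such $z(x)$ for each $x$, and set $P_{01}=\{z\in Z:Tz\in P\}$. Let $V_d$ be the space spanned by the products of at most $d$ of the functions $z_j(x)$. Then $\dim V_d\le\sum_{j\le d}\binom qj$.

This includes all reformulations in the sense of [29]. A binary variable may depend on several components of $x$.

**Proposition 1.** *The set $P(V_d)$ is contained in the image under $T$ of each of the following relaxations of $P_{01}$:*

1. *$d$ rounds of the lift-and-project closure [6], or of the linear or semidefinite Lovász–Schrijver operator [25];*
2. *the Sherali–Adams relaxation [30] with multipliers of degree at most $d$;*
3. *the Lasserre relaxation [22] with localizing matrices indexed by monomials of degree at most $d/2$.*

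**Proof:** Let $\mu$ be $V_d$-feasible, and give each monomial in $z$ its expectation under $\mu$. In cases 2 and 3, each constraint states that a function has nonnegative expectation. This function is either nonnegative on $G$, or equal to $g\,s_i$ with $g\in(V_d)_+$. So the constraint holds.

In case 1 it suffices to treat the strongest operator, $N_+$. We show by induction that $\mathbb E_\mu[z]\in N_+^d(P_{01})$. This is clear for $d=0$.

For $d\ge1$, conditioning $\mu$ on an event $z_j=0$ or $z_j=1$ of positive probability gives a $V_{d-1}$-feasible distribution. The matrix $M=\mathbb E_\mu[(1,z)(1,z)^{\mathsf T}]$ is positive semidefinite, and its diagonal equals $Me_0$. By induction, $Me_j$ and $M(e_0-e_j)$ lie in the cone over $N_+^{d-1}(P_{01})$. These are the conditions defining $N_+$. ∎

**Proposition 2.** *Let $h$ be affine. If there are $g_i\in V_+$ such that*
$$h(x)\ \ge\ \sum_{i\in I}g_i(x)s_i(x)\qquad\text{for all }x\in G,\tag{2}$$
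*then $h\ge0$ on $P(V)$. The converse holds when $P\cap G\ne\emptyset$.*

**Proof:** Taking expectations in (2) gives the first statement. For the converse, note that $V_+$ is polyhedral, so it has finitely many generators. Minimizing $\mathbb E_\mu[h]$ over the $V$-feasible $\mu$ is thus a feasible and bounded linear program. Its dual maximizes $\alpha$ subject to $h\ge\alpha+\sum_ig_is_i$ on $G$, with $g_i\in V_+$. Strong duality gives (2). ∎

## 3. Rounding one inequality in two variables

Throughout this section $n=2$. For integers $m$ and $k$, put $t(x)=x_2-mx_1-k$ and consider

$$\min\ t(x)\qquad\text{s.t.}\quad t(x)+\tfrac12\ge0,\qquad x\in G.\tag{3}$$

Call the line $t=0$ *admissible* if $0\le m\le b$ and it contains a point of $G$ with $x_2\ge1$. Then $|k|\le b^2$, so the problem has $O(\log b)$ bits. Its continuous optimum is $-\frac12$ and its integer optimum is $0$. We say that $V$ *closes a fraction $\gamma$ of the gap* if the minimum of $t$ over $P(V)$ is $-(1-\gamma)/2$.

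**Theorem 3.** *For every multiplier space $V$ of dimension $N$ on $\{0,\dots,b\}^2$, there is an admissible line for which $V$ closes at most a fraction*
$$40\,N^{5/4}\,b^{-1/8}$$
*of the gap of problem (3). In particular, if $V$ closes the whole gap for every admissible line, then $N\ge b^{1/10}/20$.*

A multiplier that makes progress on (3) yields a function in $V$ that changes sign across the line. We will locate a region where these functions are bounded. The small dimension of $V$ then prevents them from being small near their lines. This conflicts with the next lemma, which says that a fixed function cannot distinguish the two sides of lines in many directions.

Let $\varepsilon(r)=1$ for $r\ge0$ and $\varepsilon(r)=-1$ for $r<0$.

**Lemma 4.** *Let $R\ge1$ be an integer, and let $c$ be a finitely supported map from $\mathbb Z^2$ to a Euclidean space. For $\sigma=0,\dots,R-1$ and $y\in\mathbb Z^2$, put*
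$$D_\sigma(y)=\sum_{i=0}^{R-1}\ \sum_{r=-R}^{R-1}\varepsilon(r)\,c\big(y+(i,\sigma i+r)\big).$$
*Then $\sum_\sigma\sum_y\|D_\sigma(y)\|^2\le48R^4\sum_y\|c(y)\|^2$.*

**Proof:** Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$ and $A(\theta)=\sum_{i=0}^{R-1}\mathrm e(i\theta)$. Then $|A(\theta)|\le\min\{R,\ 1/(2\operatorname{dist}(\theta,\mathbb Z))\}$. By Plancherel's theorem, it suffices to show for all real $\xi_1,\xi_2$ that
$$|A(\xi_2)|^2\,|1-\mathrm e(-R\xi_2)|^2\ \sum_{\sigma=0}^{R-1}|A(\xi_1+\sigma\xi_2)|^2\ \le\ 48R^4.\tag{4}$$

Let $\delta=\operatorname{dist}(\xi_2,\mathbb Z)$. The left side vanishes if $\delta=0$, so assume $\delta>0$. For any set of points that are pairwise $\delta$-separated modulo 1, the sum of the values $|A|^2$ is at most
$$2R^2+2\int_0^\infty\min\Big\{R^2,\frac1{4\delta^2u^2}\Big\}\,du=2R^2+\frac{2R}{\delta}.$$
Any $\lceil1/(2\delta)\rceil$ consecutive values of $\sigma$ give such a set of points $\xi_1+\sigma\xi_2$.

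If $\delta\le1/(2R)$, all $R$ points are $\delta$-separated. The factor in front of the sum in (4) is at most $R^2\min\{4,4\pi R\delta\}$. So the left side is at most $(8+8\pi)R^4$.

If $\delta>1/(2R)$, split the values of $\sigma$ into at most $1+2R\delta\le4R\delta$ such groups. Each contributes at most $6R^2$ to the sum. The factor in front is at most $\delta^{-2}$. So the left side is at most $24R^3/\delta\le48R^4$. ∎

**Lemma 5.** *Let $\dim V=N$ and $x^1,\dots,x^J\in G$. For all but at most $2N$ indices $j$, there are numbers $c_l$ $(l\ne j)$ with $\sum_l c_l^2\le1$ such that*
$$f(x^j)=\sum_{l\ne j}c_lf(x^l)\qquad\text{for all }f\in V.$$

**Proof:** Let $\Pi$ be the orthogonal projector of $\mathbb R^J$ onto $\{(f(x^1),\dots,f(x^J)):f\in V\}$. Its trace is at most $N$, so $\Pi_{jj}\le\frac12$ for all but at most $2N$ indices. For such an index, take $c_l=\Pi_{jl}/(1-\Pi_{jj})$. The identity follows from $f(x^j)=\sum_l\Pi_{jl}f(x^l)$. Since $\sum_l\Pi_{jl}^2=\Pi_{jj}$, we have $\sum_{l\ne j}c_l^2=\Pi_{jj}/(1-\Pi_{jj})\le1$. ∎

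**Proof of Theorem 3:** Let $\gamma\le1$ be the least fraction closed over all admissible lines. We may assume $\gamma>0$. Put
$$J=4N,\qquad R=\big\lfloor\sqrt b/(5J)\big\rfloor .$$
If $R=0$, the claimed bound exceeds 1. So we may assume $R\ge1$, and then $R\ge\sqrt b/(10J)$.

*Step 1: functions that change sign.* For each admissible line, Proposition 2 gives $g\in V_+$ with $t+\frac{1-\gamma}2\ge g\,(t+\frac12)$ on $G$. The function $f=1-g\in V$ satisfies $f\le1$ and $f\,(t+\frac12)\ge\gamma/2$. Hence, on $G$,
$$0\le f\le1\ \text{ if }t\ge0,\qquad f\ge\gamma\ \text{ if }t=0,\qquad f\le0\ \text{ if }t<0.\tag{5}$$
Fix one such function for each admissible line. Only (5) is used from now on.

*Step 2: a region where these functions are bounded.* Define
$$B=\{(u,v)\in\mathbb Z^2:0\le u<R,\ 0\le v<R^2\},\qquad Y=\{(u,v)\in\mathbb Z^2:|u|<R,\ |v|<R^2\}.$$
Thus $B\subseteq Y$, $|B|=R^3$ and $|Y|\le4R^3$. We place $J$ sheared copies of $Y$ along a parabola, by the maps
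$$\psi_j(u,v)=\big(8jR+u,\ \ 16j^2R^2+4jRu+v\big),\qquad j=1,\dots,J.$$
All coordinates of points in $\psi_j(Y)$ lie between $1$ and $21J^2R^2\le b$.

For $y=(u_0,v_0)\in Y$ and $0\le\sigma<R$, the line through $\psi_j(y)$ with slope $m=4jR+\sigma$ is admissible. For this line, direct substitution gives
$$t\big(\psi_{j+e}(u,v)\big)=16e^2R^2+4eRu+v-v_0-\sigma(8eR+u-u_0).\tag{6}$$
If $(u,v)\in B$ and $e\neq0$, this is at least $(4|e|-3)R^2>0$. So all the other copies of $B$ lie on the feasible side of the line.

Choose $w^1,\dots,w^J$ independently and uniformly in $B$, and put $x^l=\psi_l(w^l)$. The conclusion of Lemma 5 always holds for at least half of the indices. By averaging, we can fix an index $j$ and the points $x^l$ $(l\ne j)$ so that it holds at $j$ for at least half of the choices of $w^j\in B$. Call these choices *good*.

For a good point $w$, let $c(w)\in\mathbb R^{J-1}$ be the coefficient vector from Lemma 5, so that $\|c(w)\|\le1$. Put $c(w)=0$ at all other points of $\mathbb Z^2$.

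Let $f_{y,\sigma}$ be the function of the line through $\psi_j(y)$ with slope $4jR+\sigma$. Let $a_{y,\sigma}=(f_{y,\sigma}(x^l))_{l\ne j}$. By (5) and (6), its entries lie in $[0,1]$, so $\|a_{y,\sigma}\|\le\sqrt J$. Define
$$F_{y,\sigma}(w)=\langle a_{y,\sigma},c(w)\rangle .$$
This equals $f_{y,\sigma}(\psi_j(w))$ if $w$ is good, and $0$ otherwise. In all cases $|F_{y,\sigma}(w)|\le\sqrt J$.

*Step 3: the functions are not small near their lines.* Fix $\sigma$. Partition $B$ into $R^2$ vertical runs of $R$ consecutive points. Consider a run with $\nu$ good points, and the $\nu\times\nu$ matrix
$$E=\big(F_{y,\sigma}(w)\big)_{y,w\text{ good points of the run}} .$$
Its rows are restrictions of functions in $V$, so its rank is at most $N$. By (5), its diagonal entries are at least $\gamma$. Every real square matrix satisfies $(\operatorname{tr}E)^2\le\operatorname{rank}(E)\sum E_{yw}^2$. Therefore
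$$\sum|E_{yw}|\ \ge\ \frac1{\sqrt J}\sum E_{yw}^2\ \ge\ \frac{\gamma^2\nu^2}{N\sqrt J}.$$

The numbers $\nu$ of the $R^2$ runs add up to at least $R^3/2$, so their squares add up to at least $R^4/4$. Since $4N=J$,
$$\sum_{y\in B}\ \sum_{r=-R}^{R-1}\big|F_{y,\sigma}(y+(0,r))\big|\ \ge\ \frac{\gamma^2R^4}{J^{3/2}}.\tag{7}$$

*Step 4: comparing the directions.* Let $D_\sigma$ be as in Lemma 4. By (6) with $e=0$, the line of $(y,\sigma)$ has $t=r$ at the point $\psi_j(y+(i,\sigma i+r))$. The signs in (5) then give, for $y\in Y$,
$$\langle a_{y,\sigma},D_\sigma(y)\rangle=\sum_{i=0}^{R-1}\sum_{r=-R}^{R-1}\big|F_{y,\sigma}\big(y+(i,\sigma i+r)\big)\big| .$$

For each $i$ and each $y'\in B$, the point $y=y'-(i,\sigma i)$ lies in $Y$ and defines the same line as $y'$. So, after summing over $y\in Y$, each of the $R$ values of $i$ contributes at least (7). By the Cauchy–Schwarz inequality,
$$\frac{\gamma^2R^5}{J^{3/2}}\ \le\ \sum_{y\in Y}\langle a_{y,\sigma},D_\sigma(y)\rangle\ \le\ \big(4R^3J\big)^{1/2}\Big(\sum_y\|D_\sigma(y)\|^2\Big)^{1/2}.$$

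Thus $\sum_y\|D_\sigma(y)\|^2\ge\gamma^4R^7/(4J^4)$ for each of the $R$ values of $\sigma$. Since $\sum_y\|c(y)\|^2\le R^3$, Lemma 4 bounds the total over all $\sigma$ by $48R^7$. Hence
$$\gamma^4\ \le\ \frac{192J^4}{R}\ \le\ \frac{1920\,(4N)^5}{\sqrt b}\ \le\ \frac{40^4N^5}{\sqrt b}.$$
This is the claimed bound. For $\gamma=1$ it gives $N\ge40^{-4/5}b^{1/10}\ge b^{1/10}/20$. ∎

**Remark 6.** Dividing constraints by the greatest common divisor of their coefficients does not avoid the lower bound. Replace the constraint in (3) by $s=t+\frac12+\frac{x_1}{4b}\ge0$. The integer solutions are unchanged, and the coefficients $1-4bm$ and $4b$ of $4bs$ are coprime. If $t\ge0$ on $P(V)$, Proposition 2 gives $g\in V_+$ with $(1-g)s\ge\frac12$. So (5) holds with $\gamma=\frac23$, and solving all these problems again requires $N=\Omega(b^{1/10})$.

## 4. The number of multipliers needed for the integer hull

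We return to general $n$, and ask for the exact hull of every problem with bounded coefficients.

**Definition 3.** (Exactness and precision). A multiplier space $V$ is *$\Delta$-exact* if $P(V)=P'$ whenever all coefficients of the $s_i$, including the constant terms, are integers of absolute value at most $\Delta$. A space of functions has *precision $L$* if it is spanned by integer-valued functions of absolute value at most $2^L$.

The spaces $V_d$ of Definition 2 have precision 0.

Let $K$ be the largest number of points of $G$ in convex position, meaning that each is a vertex of their convex hull. For fixed $n\ge2$,
$$K=\Theta\big(b^{\,n(n-1)/(n+1)}\big).\tag{8}$$
The upper bound follows from Andrews' theorem [3]: a full-dimensional lattice polytope of volume $\omega$ has $O(\omega^{(n-1)/(n+1)})$ vertices. A lower-dimensional set in convex position extends to a full-dimensional one within $G$. The lower bound follows from Bárány and Larman [7]: the integer hull of a ball of radius $r$ about a lattice point has $\Omega(r^{n(n-1)/(n+1)})$ vertices.

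**Theorem 7.** *Let $L\ge0$, let $\Delta\ge\big((n+1)!\,|G|\big)^3$ be an integer, and put*
$$\Phi=\max\Big\{K,\ \ |G|\,\frac{\log\Delta}{L+\log\Delta}\Big\}.$$

1. *Every $\Delta$-exact space has dimension at least $K$. If it has precision $L$, its dimension is at least $\Phi/6$.*
2. *There is a $\Delta$-exact space of precision $L$ and dimension at most $C_n\Phi\log|G|$, where $C_n$ depends only on $n$.*

We prove part 1 here and part 2 in the next section. The first lemma shows that a barely violated constraint forces a sharp peak in its multiplier.

**Lemma 8.** *Let $t$ be affine with integer coefficients, let $\Lambda\ge2$ and $\gamma>0$, and let $P$ be given by the single constraint $\Lambda t-1\ge0$. Suppose that $P\cap G\ne\emptyset$ and that $t\ge\gamma$ on $P(V)$. Then some $g\in V_+$ satisfies, on $G$,*
$$g\ge\gamma(\Lambda-1)\ \text{ if }t=0,\qquad g\le1\ \text{ if }t\ge1.$$

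**Proof:** Proposition 2 gives $\tilde g\in V_+$ with $t-\gamma\ge\tilde g\,(\Lambda t-1)$. Where $t=0$, this says $\tilde g\ge\gamma$. Where $t\ge1$, it gives $\tilde g\le t/(\Lambda t-1)\le1/(\Lambda-1)$. Take $g=(\Lambda-1)\tilde g$. ∎

A long sequence of peaks requires either a large dimension or a high precision.

**Lemma 9.** *Let $W$ be a space of functions on $\{p_1,\dots,p_r\}$, of dimension $N$ and precision $L$. Let $\rho>r$. Suppose that for each $k$ some $g\in W$ has $g(p_k)\ge\rho$ and $|g(p_i)|\le1$ for all $i<k$. Then*
$$N\ \ge\ r\,\frac{\log(\rho/r)}{L+\log\rho}.$$

**Proof:** Choose a basis of $W$ made of integer-valued functions bounded by $2^L$. Let $\varphi_k\in\mathbb Z^N$ list its values at $p_k$. These vectors span $\mathbb R^N$. Let $H_0$ be the set of the $N$ indices $k$ such that $\varphi_k\notin\operatorname{span}(\varphi_1,\dots,\varphi_{k-1})$.

Start with $H=H_0$ and process $k=1,\dots,r$. Before step $k$ we maintain three properties:

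* $(\varphi_i)_{i\in H}$ is a basis of $\mathbb R^N$;
* its members with $i<k$ span $\varphi_1,\dots,\varphi_{k-1}$;
* $H$ and $H_0$ agree on $\{k,\dots,r\}$.

If $k\in H_0$, do nothing. Otherwise write $\varphi_k=\sum_{i\in H,\,i<k}c_i\varphi_i$. The same relation holds between the values of every function of $W$. The hypothesis gives $\sum|c_i|\ge\rho$, so $|c_i|\ge\rho/r$ for some $i$. Replace this $i$ by $k$ in $H$. The three properties are preserved, and the absolute determinant of the basis is multiplied by $|c_i|$.

The determinant is initially a nonzero integer, and there are $r-N$ replacements. Hadamard's inequality and $N\le r$ give
$$(\rho/r)^{r-N}\le(\sqrt N\,2^L)^N\le(r2^L)^N .$$
Taking logarithms proves the lemma. ∎

**Proof of Theorem 7, part 1:** Put $\Lambda=\lfloor\Delta/((n+1)!\,|G|)\rfloor$, $\gamma=\Delta^{-1/6}$ and $\rho=\gamma(\Lambda-1)$. The hypothesis on $\Delta$ gives $\Lambda-1\ge\Delta^{2/3}/2$ and $|G|\le\Delta^{1/3}/2$. Hence
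$$\Delta^{1/6}|G|\le\rho\le\Delta.\tag{9}$$

We use constraints $\Lambda t-1\ge0$, where $t(x)=a\cdot(x-p)$ with $p\in G$, $a\in\mathbb Z^n$ and $\|a\|_\infty\le n!\,(b+1)^{n-1}$. Their coefficients are at most $\Delta$ in absolute value. Exactness gives $t\ge1\ge\gamma$ on $P(V)$. So Lemma 8 applies whenever the constraint has a solution in $G$.

Let $X\subseteq G$ consist of $K\ge2$ points in convex position, and let $p\in X$. The system $a\cdot(x-p)\ge1$, $x\in X\setminus\{p\}$, is feasible. By Cramer's rule, a positive multiple of a basic solution is an integer solution with $\|a\|_\infty\le n!\,b^{n-1}$.

Lemma 8 then gives $g_p\in V_+$ with $g_p(p)\ge\rho$ and $g_p\le1$ on $X\setminus\{p\}$. By (9), the matrix $(g_p(x))_{p,x\in X}$ is strictly diagonally dominant. It is therefore nonsingular, and $\dim V\ge K$.

Next take $a=(1,b+1,\dots,(b+1)^{n-1})$, and list the points of $G$ by strictly decreasing value of $a\cdot x$. Lemma 8 supplies the function required by Lemma 9 at every point after the first. At the first point a constant suffices. If $V$ has precision $L$, then Lemma 9 and (9) give
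$$\dim V\ \ge\ \frac{|G|}6\cdot\frac{\log\Delta}{L+\log\Delta}.\qquad∎$$

The proof used only $t\ge\Delta^{-1/6}$ on $P(V)$. The same bounds therefore hold if $V$ merely approximates the optimum within a factor $\Delta^{1/6}$, on feasible problems with one constraint and an affine objective that is positive on $P$.

## 5. A matching construction from convex layers

The multipliers that attain the bound are translates of a single function, multiplied by polynomials of degree at most two.

Fix an integer $\ell$ with $1\le\ell\le\lceil|G|/K\rceil$. Let $Q_1=G$. For $k<\ell$, obtain $Q_{k+1}$ from $Q_k$ by deleting the vertices of $\operatorname{conv}Q_k$. Each step deletes at most $K$ points, so $Q_\ell\ne\emptyset$. Put $Q_{\ell+1}=\emptyset$. For $x\in\mathbb Z^n$, let $\operatorname{dep}(x)$ be the number of sets $Q_k$ containing $x$.

**Lemma 10.** *There is a set $\mathcal T\subseteq\{-b,\dots,b\}^n$ with*
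$$|\mathcal T|\le\Big\lceil\frac{(2b+1)^n}{\ell}\,\ln\big(3|G|^{n+1}\big)\Big\rceil$$
*and the following property. For every open half-space $H$ and every $p\in H\cap G$, there are $\tau\in\mathcal T$ and $k\le\ell$ such that $p\in(Q_k+\tau)\cap G\subseteq H$.*

**Proof:** Write $H=\{x:a\cdot x>\beta\}$. For each $k\le\ell$, choose a vertex $v_k$ of $\operatorname{conv}Q_k$ that minimizes $a\cdot x$. Then $\tau=p-v_k$ satisfies $p\in Q_k+\tau\subseteq H$. The points $v_k$ are distinct, because $v_k\notin Q_{k+1}$. So at least $\ell$ of the $(2b+1)^n$ translations serve the pair $(H\cap G,p)$.

Half-spaces cut out at most $2\sum_{j\le n}\binom{|G|-1}{j}\le2|G|^n$ subsets of $G$ [14]. There are thus at most $2|G|^{n+1}$ pairs. Draw the stated number of translations independently and uniformly. A given pair remains unserved with probability at most $1/(3|G|^{n+1})$. With positive probability, all pairs are served. ∎

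**Proof of Theorem 7, part 2:** We first record three bounds. After removing repeated constraints, $|I|\le\kappa:=(2\Delta+1)^{n+1}$. On $G$ we have $|s_i|\le S:=\Delta(nb+1)$. Finally, $P'$ is described by inequalities $h\ge0$ with integer coefficients and $|h|\le U:=n!\,|G|$ on $G$.

To see the last bound, take $h=-1$ if $P'$ is empty. Otherwise complete the direction space of $P'$ with unit vectors. The equations and facets of $P'$ are then given by hyperplanes spanned by points $p_1,\dots,p_n\in\{0,\dots,b+1\}^n$. For each of them take $h(x)=\pm\det(p_1-x,\dots,p_n-x)$.

Put $\lambda=2U\kappa S|\mathcal T|$. Let $V$ be spanned by the constant 1 and the functions
$$x\ \mapsto\ \lambda^{\operatorname{dep}(x-\tau)}\,x^\alpha,\qquad\tau\in\mathcal T,\quad x^\alpha\text{ a monomial of degree at most }2.\tag{10}$$
This space depends only on $n$, $b$, $\Delta$ and $\ell$.

*Exactness.* Let $H_i=\{x\in G:s_i(x)<0\}$. For $\tau\in\mathcal T$, let $k(i,\tau)$ be the least $k\in\{1,\dots,\ell+1\}$ with $(Q_k+\tau)\cap G\subseteq H_i$. Define the positive function
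$$f_i(x)=\sum_{\tau\in\mathcal T}\lambda^{\operatorname{dep}(x-\tau)-k(i,\tau)} .$$
If $x\in H_i$, Lemma 10 shows that some exponent is nonnegative, so $f_i(x)\ge1$. If $x\in G\setminus H_i$, all exponents are negative, so $f_i(x)\le|\mathcal T|/\lambda$.

At any point of $G$, the satisfied constraints therefore contribute at most $1/(2U)$ in total to $\sum_if_is_i$. Each violated constraint contributes at most $-1$. Hence
$$\sum_if_is_i\le\frac1{2U}\ \text{ on }P\cap G,\qquad\sum_if_is_i\le-\frac12\ \text{ on }G\setminus P .$$

Let $h\ge0$ be one of the inequalities describing $P'$, and put $g_i=2h^2f_i\in V_+$. On $P\cap G$ we have $0\le h\le U$, so $\sum_ig_is_i\le h^2/U\le h$. On $G\setminus P$ we have $\sum_ig_is_i\le-h^2\le h$, because $h$ takes integer values. Thus (2) holds, and $P(V)=P'$.

*Dimension and precision.* Since $\Delta\ge|G|$, the functions (10) are bounded by $2^{A_n\ell\log\Delta}$, for a constant $A_n\ge1$ depending only on $n$. Their number is $\binom{n+2}2|\mathcal T|=O_n(|G|\log|G|/\ell)$.

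If $L\ge A_n\log\Delta$, choose
$$\ell=\min\Big\{\Big\lfloor\frac{L}{A_n\log\Delta}\Big\rfloor,\ \Big\lceil\frac{|G|}K\Big\rceil\Big\}.$$
Then $V$ has precision $L$, and $|G|/\ell=O_n(\Phi)$, as required.

If $L<A_n\log\Delta$, use the space of all functions instead. It is exact and has precision 0, and its dimension is $|G|\le(A_n+1)\Phi$. ∎

**Remark 11.** Our lower bounds concern the hull and the objective bound given by a relaxation. In the generous model of Definition 1, merely detecting that $P\cap G=\emptyset$ is much cheaper. This follows from Newman's rational approximation of the sign function [27].

Indeed, let the data be integral. By Doignon's theorem [16], at most $2^n$ of the constraints already have no solution in $G$. Keep only those, and let $S\ge2$ bound $|2s_i+1|$ on $G$. Put
$$\pi(u)=\prod_{j=1}^{\lceil\log S\rceil+1}(2^j-u)^{2e},$$
where $e$ is the least integer with $81^e>2^nS$. For odd $u\in[1,S]$, one of these powers $2^j$ lies in $[u,2u]$, so $0<\pi(u)/\pi(-u)\le9^{-e}$. Hence
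$$\sum_i\frac{\pi(2s_i+1)}{\pi(-2s_i-1)}\,s_i\ \le\ -9^e+2^nS\,9^{-e}<0\qquad\text{on }G .$$
Clearing denominators gives nonnegative polynomial multipliers of degree $O_n(\log^2S)$ that exclude every distribution. This does not yield a small linear or semidefinite program, since the last inequality is only known to hold pointwise on $G$.

## 6. Comparison of the reformulations into binary variables

### 6.1. Reformulations fixed in advance

**Proposition 12.** *Fix a reformulation with $q$ binary variables, and one of the relaxations of Proposition 1 with parameter $d$.*

1. *If it gives $P'$ for every problem with one constraint whose coefficients are integers of absolute value at most $2|G|^3$, then $\sum_{j\le d}\binom qj\ge\frac12(b+1)^n$.*
2. *If $n=2$ and it closes at least half of the gap of problem (3) for every admissible line, then $\sum_{j\le d}\binom qj\ge b^{1/10}/34$.*

**Proof:** By Proposition 1, the space $V_d$ has the same property. For part 1, use Lemma 8 with $\gamma=1$, $\Lambda=|G|^2+1$ and the ordering of $G$ from the proof of Theorem 7. Then apply Lemma 9 with $r=|G|$, $\rho=r^2$ and $L=0$. Part 2 follows from Theorem 3, since $80^{4/5}<34$. ∎

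For $n=d=2$, part 1 reads $q^2+q+2\ge(b+1)^2$, which forces $q\ge b$. Roy's reformulation has $q=2b$, and two rounds of lift-and-project on it give $P'$ [11]. So the number of binary variables in the theorem of Bonami and Margot is optimal within a factor of two. This remains so if the rounds are semidefinite, or if the binary variables encode $x_1$ and $x_2$ jointly.

Part 2 applies to small reformulations. If $q$ is polynomial in $\log b$, then $d=\Omega(\log b/\log\log b)$. If $q=O(\log b)$, as for the compact reformulation, then $d=\Omega(\log b)$. In both cases, this many rounds are needed just to close half of the gap on all problems (3).

### 6.2. Reformulations chosen for one problem

When each variable is reformulated separately, a pseudo-polynomial bound holds even if the data are known in advance.

**Proposition 13.** *Let $n=2$, and let $P$ be given by the constraint*
$$\big((b+1)^2+1\big)(x_1-x_2)\ge1 .$$
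*If a multiplier space $V$ is spanned by $N$ products $f(x_1)f'(x_2)$ of 0-1 functions and $P(V)=P'$, then $N\ge(b+1)/2$. With the variables of Roy's reformulation, $2b+1$ such products suffice.*

**Proof:** Lemma 8 gives $g\in V_+$ with $g\ge(b+1)^2$ where $x_1=x_2$, and $g\le1$ where $x_1>x_2$. The functions $g(\cdot,j)$, for $j=b,b-1,\dots,0$, lie in the span of the $N$ factors $f$. Apply Lemma 9 to this span, with $r=b+1$, $\rho=r^2$ and $L=0$. This gives the lower bound.

For the upper bound, put $z_i^0=1$ and $z_i^{b+1}=0$. The indicator of the infeasible set $\{x_1\le x_2\}$ is
$$\sum_{j=0}^b(z_1^j-z_1^{j+1})\,z_2^j .$$
It involves $2b+1$ monomials, including the constant. Used as a multiplier, it forces $\mu$ to vanish on that set. ∎

## 7. Conclusion

The pseudo-polynomial size of Roy's reformulation reflects a general limit. Already in the plane, a lift-and-project relaxation with multipliers fixed in advance needs a power of $b$ multipliers to give every integer hull. It needs a power of $b$ even to reproduce the simplest rounding cuts. For exact hulls, the required dimension is governed, within a logarithmic factor, by the precision of the multipliers and by the largest subset of the grid in convex position.

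These results bound the size of a relaxation and the number of rounds of a closure. They do not bound the number of cuts in an algorithm that chooses its disjunctions adaptively.

Three questions remain open. The first is the correct exponent in Theorem 3. The second is whether the dimension in Theorem 7 can be matched by the total size of a linear or semidefinite program, including the constraints that link the lifted variables. The third is whether data-independent linear or semidefinite relaxations of polynomial size can decide integer feasibility in fixed dimension. By Remark 11, a negative answer would have to use more than the dimension of the multiplier space.
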